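\documentclass[12pt]{iopart}
\expandafter\let\csname equation*\endcsname\relax
\expandafter\let\csname endequation*\endcsname\relax
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator{\jsc}{sc}
\newcommand{\av}[1]{\langle #1\rangle}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathsf{T}}

\begin{document}

\title[Maximum power of a demon with finite memory]{The maximum power of a Maxwell demon with Gaussian measurement noise and finite memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
A demon periodically measures one coordinate of a Langevin system, with independent Gaussian errors, and remembers its last $m$ observations. We find the maximum work per cycle that it can extract, for every $m\le\infty$, cycle time and noise level. The bound holds for all potentials and nonlinear feedback laws that obey the usual entropy balance and keep second moments bounded, with or without inertia and unobserved coordinates. It is sharp: a single overdamped particle in a harmonic trap comes arbitrarily close. For finite $m$, the optimal feedback is expressed through Jacobi elliptic functions. The solution shows that memory is most useful at moderate signal-to-noise ratios. The gain from remembering the entire past has a single peak, of height $kT\ln[(2+4\sqrt2)/7]$, reached when each measurement yields half a bit. The gain from one more observation converges at large $m$, after rescaling, to a curve with a single peak.
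\end{abstract}

\section{Introduction}
\label{sec:intro}

Maxwell's demon was granted perfect eyesight and as much time as it wanted. The demons now built in laboratories have noisy sensors, act in finite time and keep a limited record of what they have seen. Stochastic thermodynamics \cite{seifert12} bounds their work by the information they acquire \cite{sagawa12}. But that information depends on the protocol, and at finite speed some of it is wasted. The bound and its refinements \cite{ruizpino26} thus leave a basic question open: given a sensor, a cycle time and a memory, how much work can be extracted?

Bechhoefer \cite{bechhoefer15}, building on a two-state engine of Bauer, Barato and Seifert \cite{bauer14}, compared numerically a demon that uses all past observations with one that uses only the latest. The advantage of memory was greatest at intermediate noise. He proposed this as a general property of added information and suggested formalizing it through an ``information susceptibility''. Similar behaviour occurs in a model of biological sensing \cite{sivak14} and in an experimental engine \cite{saha22}. To know what memory itself is worth, however, one must compare the \textit{best} demon that has it with the best that does not.

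The closest earlier results optimize within restricted classes or give bounds. Bauer, Abreu and Seifert \cite{bauer12} took a harmonic trap and unlimited memory, and maximized the work of each cycle separately. Sandberg et al.\ \cite{sandberg14} found the maximum work for a fixed linear circuit, and Panizon \cite{panizon26} solved a trap-control problem with costly measurements. Taghvaei et al.\ \cite{taghvaei21} bounded the work by combining information with optimal transport, two tools that we also use. Finite memory brings a further difficulty. A controller that forgets cannot run a Bayesian filter, and Witsenhausen's example \cite{witsenhausen68} shows that linear feedback may then fail to be optimal, even with linear dynamics and Gaussian noise.

Here we solve the problem for Langevin systems with one coordinate observed in Gaussian noise, allowing all regular potentials and feedback laws. The main step is to express the work through the entropy of the observation that the demon is about to \textit{forget}. This leads to a concave optimization problem (section~\ref{sec:work}) whose optimality conditions are integrable (section~\ref{sec:optimal}). We then calculate the value of memory (section~\ref{sec:value}).

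\section{Demons with finite memory}
\label{sec:model}

\subsection{The model}

Consider a system with finitely many coordinates $\mathbf q$, obeying overdamped or underdamped Langevin dynamics in a single heat bath. We set $kT=1$, so that the friction matrix, assumed constant, is the inverse of the diffusion matrix $\mathbf D$. Let $X$ be the full state, including any momenta. The sensor responds to one smooth function $x(\mathbf q)$ that satisfies $\nabla x\cdot\mathbf D\nabla x\le D$. For example, $x$ could be the position of a bead attached to a molecule whose other coordinates are hidden. At intervals $\tau$, the sensor reports
\begin{equation}
 y_k=x_k+\xi_k ,
\end{equation}
where $\xi_k$ is Gaussian, with mean zero and variance $\sigma^2$, and is independent of everything that precedes it. We measure lengths in units of $\sigma$. Besides the memory, the only parameter that will matter is the signal-to-noise ratio
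\begin{equation}
 s\equiv D\tau/\sigma^2 .
\end{equation}

A \textit{demon with memory $m$} holds, during cycle $k$, the record $M_k=(y_k,\dots,y_{k-m+1})$. The record starts blank ($y_j=0$ for $j\le0$). The case $m=1$ is the ``no memory'' demon of \cite{bechhoefer15}, while $m=\infty$ means $M_k=y^k\equiv(y_1,\dots,y_k)$. During the cycle, the demon applies a potential $U_k(\mathbf q,t;M_k)$, which may have any shape and any dependence on $k$ and $M_k$. At each measurement, the potential returns to a fixed $U_0(\mathbf q)$ that is bounded below. Jumps at the two ends of a cycle are allowed.

We call a demon \textit{admissible} if $\sup_k\av{|X_k|^2}<\infty$ and if its protocols are regular, in the usual sense that the entropy balance \eqref{eq:balance} below holds, with finite mean energies, heats and entropies. Its \textit{work per cycle} $W$ is the upper limit, as $N\to\infty$, of $1/N$ times the mean work extracted in $N$ cycles. The power is $W/\tau$. As in \cite{bechhoefer15,bauer12}, the cost of operating the sensor and memory is not subtracted.

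\subsection{Heat and dissipation}

Let $Q_k$ be the mean heat absorbed in cycle $k$. Since $U_0$ is bounded below, the first law gives $W\le\limsup N^{-1}\sum_{k\le N}Q_k$. Conditioned on $M_k$, the protocol is deterministic and the density $\rho$ of $X$ obeys a Fokker--Planck equation. Its entropy balance \cite{seifert12}, averaged over $M_k$, reads
\begin{equation}
 Q_k=H(X_{k+1}|M_k)-H(X_k|M_k)-\Sigma_k ,
\label{eq:balance}
\end{equation}
where $H$ is differential entropy and $\Sigma_k$ is the mean entropy production.

We also need the thermodynamic speed limit \cite{aurell12,dechant19}, whose derivation we recall. For overdamped dynamics, $\Sigma_k=\int dt\,\av{\mathbf u\cdot\mathbf D^{-1}\mathbf u}$, where $\mathbf u$ is the local mean velocity given $\mathbf q$ and $M_k$. With inertia, $\mathbf u$ is replaced by $\dot{\mathbf q}+\nabla_{\mathbf p}\ln\rho$. The average of this vector over momenta is $\mathbf u$, so the overdamped expression is a lower bound. In both cases, the conditional density of $x$ obeys a continuity equation whose velocity is the conditional average of $\nabla x\cdot\mathbf u$, and $(\nabla x\cdot\mathbf u)^2\le D\,\mathbf u\cdot\mathbf D^{-1}\mathbf u$. By the Benamou--Brenier theorem \cite{benamou00}, the squared Wasserstein distance $\mathcal W^2$ covered in a time $\tau$ is at most $\tau$ times the time integral of the mean-square velocity. Hence
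\begin{equation}
 s\,\Sigma_k\ge\big\langle\mathcal W^2\big(P(x_k|M_k),P(x_{k+1}|M_k)\big)\big\rangle .
\label{eq:speed}
\end{equation}
Here $\mathcal W^2$ is the least mean-square displacement that carries one distribution to the other. On the line, it is attained by matching quantiles. The upper bounds below use nothing else about the dynamics.

\section{Maximum work}
\label{sec:work}

For finite $m$, take numbers $\alpha_0>-1$ and $\alpha_1,\dots,\alpha_{m-1}\in(-1,1)$, set $\alpha_m=0$, and define
\begin{equation}
\begin{gathered}
 \Pi=\prod_{j=1}^{m-1}(1-\alpha_j^2),\qquad A=(1+\alpha_0)\,\Pi,\\
 C=\frac1\Pi-(1-\alpha_0^2)\,\Pi-2\sum_{j=1}^{m-1}\alpha_{j-1}\alpha_j .
\end{gathered}
\label{eq:AC}
\end{equation}
We will see that $A$ is the factor by which the demon lets the conditional distribution of $x$ expand in each cycle, and $C/s$ the accompanying dissipation. Let
\begin{equation}
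 \boxed{\;w_m(s)=\max_{\alpha_0,\dots,\alpha_{m-1}}\left(\ln A-\frac Cs\right).\;}
\label{eq:wm}
\end{equation}
For $m=1$, we have $C=(A-1)^2$, which gives
\begin{equation}
 w_1=\ln A-\frac{A-1}{2A}>0,\qquad 2A(A-1)=s .
\label{eq:w1}
\end{equation}
For $m=\infty$, define $\gamma>0$ and $w_\infty$ by
\begin{equation}
 \boxed{\;w_\infty=\gamma-\frac{\sinh\gamma}{1+2\cosh\gamma},\qquad
 \cosh\gamma=\frac{1+\sqrt{9+2s}}4 .\;}
\label{eq:winf}
\end{equation}

\begin{theorem}
\label{thm:main}
Let $1\le m\le\infty$ and $s>0$. In the model of section~\ref{sec:model}, every admissible demon with memory $m$ has $W\le w_m(s)$. For a single overdamped particle on a line, with position $x$ and diffusion constant $D$, there are admissible demons with memory $m$ whose work per cycle is arbitrarily close to $w_m(s)$. They use a harmonic trap whose stiffness is periodic in time and whose centre is linear in $M_k$. Moreover, $w_m(s)\to w_\infty(s)$ as $m\to\infty$.
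\end{theorem}

The proof occupies the rest of this section. Until section~\ref{sec:unlimited}, $m$ is finite.

\subsection{The forgotten observation}

Let $k>m$, and let $M_k^-$ be the record $M_k$ without its oldest entry, $y_{k-m+1}$. Since $M_{k+1}=(y_{k+1},M_k^-)$ and the new error is independent of the past,
\[
 H(X_{k+1},M_{k+1})=H(X_{k+1},M_k^-)+H(\xi).
\]
The chain rule then turns \eqref{eq:balance} into
\begin{equation}
\begin{split}
 Q_k={}&H(y_{k-m+1}|X_{k+1},M_k^-)-H(\xi)-\Sigma_k\\
 &+\big[H(X_{k+1},M_{k+1})-H(X_k,M_k)\big].
\end{split}
\label{eq:forget}
\end{equation}
The bracket telescopes, and its sum is bounded above because second moments are bounded. What remains is a form of Landauer's principle \cite{landauer61}: the heat is paid for by the entropy of the erased observation, in excess of that supplied by the sensor noise.

Next, measure the stored observations relative to the particle, before and after the cycle:
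\[
 V_j=y_{k+1-j}-x_k,\qquad V'_j=y_{k+1-j}-x_{k+1},\qquad j=1,\dots,m .
\]
The vector $V$ of the next cycle is $JV'+\xi_{k+1}e_1$, where $e_1=(1,0,\dots,0)^\T$ and $J$ is the shift matrix, $JV'=(0,V'_1,\dots,V'_{m-1})^\T$. Write $\one=(1,\dots,1)^\T$.

More generally, we call a random vector $V$ and a random number $\Delta$ a \textit{stationary pair} if, with $V'=V-\Delta\one$, the matrices $\Gamma=\av{VV^\T}$ and $G=\av{V'V'^\T}$ are finite and satisfy
\begin{equation}
 \Gamma=JGJ^\T+e_1e_1^\T .
\label{eq:pair}
\end{equation}
Let $\mathcal G$ be the set of positive definite $G$ that arise from stationary pairs, and let $c(G)$ be the infimum of $\av{\Delta^2}$ for a given $G$. Define
\[
 R(G)=\inf_{a\in\mathbb R^m:\,a_m=1}a^\T Ga,\qquad \Phi(G)=\tfrac12\ln R(G)-c(G)/s .
\]
Mixtures of stationary pairs are stationary pairs, so $\mathcal G$ and $c$ are convex. As an infimum of linear functions, $R$ is concave and upper semicontinuous. Thus $\Phi$ is concave.

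\begin{lemma}
\label{lem:relax}
Every admissible demon with memory $m$ has $W\le\sup_{\mathcal G}\Phi$.
\end{lemma}

\begin{proof}
Let $G_k$ be the second-moment matrix of $V'$ in cycle $k$. Conditioning reduces entropy, and a Gaussian has the largest entropy for a given second moment. Therefore
\[
 H(y_{k-m+1}|X_{k+1},M_k^-)\le H(V'_m|V'_1,\dots,V'_{m-1})\le H(\xi)+\tfrac12\ln R(G_k).
\]
Matching conditional quantiles in \eqref{eq:speed} gives a random variable $\Delta_k$, with $\av{\Delta_k^2}\le s\Sigma_k$, such that $(x_k+\Delta_k,M_k)$ has the law of $(x_{k+1},M_k)$. Then $V-\Delta_k\one$ has second-moment matrix $G_k$, while that of $V$ is $JG_{k-1}J^\T+e_1e_1^\T$.

The second moments of $(V,\Delta_k)$ are bounded. Average them over $m<k\le N$, and take a subsequence of $N$ that realizes $W$ and along which the averages converge. The averages of $G_k$ and $G_{k-1}$ have the same limit, so the limiting moments are those of a stationary pair. From \eqref{eq:forget}, concavity and semicontinuity,
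\[
 W\le\tfrac12\ln R(G)-\av{\Delta^2}/s .
\]
If $G$ is singular, mix in with weight $\theta$ the stationary pair that has $\Delta=0$ and $\Gamma=G=I$. This makes $G$ positive definite, does not increase $\av{\Delta^2}$, and leaves $R$ at least $1-\theta$ times its old value. Now let $\theta\to0$.
\end{proof}

\subsection{Mapping to linear feedback}

A \textit{linear rule} is a recursion $x_{k+1}=x_k+\Delta_k$ with $\Delta_k=b^\T V$, for a fixed vector $b$. It is an auxiliary process without thermal noise, which we realize physically in section~\ref{sec:protocol}. Under this rule, $V$ evolves as
\[
 V\mapsto FV+\xi e_1,\qquad F=J(I-\one b^\T).
\]
Let $z$ denote a delay of one cycle, and put $b(z)=\sum_jb_jz^{j-1}$. Define $A$ and $\phi$ by
\begin{equation}
 A=1-b(1),\qquad (1-z)\,\phi(z)=1-Az-z\,b(z).
\label{eq:phi}
\end{equation}
Rules $b$ correspond one-to-one to pairs $(A,\phi)$, where $\phi$ is a real polynomial of degree less than $m$ with $\phi(0)=1$. The determinant of a rank-one update gives
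\[
 \det(I-zF)=1+z\,b^\T(I-zJ)^{-1}J\one=1+z\,\frac{b(1)-b(z)}{1-z}=\phi(z).
\]
The rule is thus \textit{stable} exactly when $\phi$ has no zeros in $|z|\le1$. Since $x_{k+1}=Ax_k+b(z)y_k$ and $x=y-\xi$, we have $\phi(z)(1-z)y=(1-Az)\xi$. In the steady state of a stable rule, therefore,
\begin{equation}
 \av{\Delta^2}=C(A,\phi)\equiv\left\|\frac{1-Az}{\phi(z)}-(1-z)\right\|^2 ,
\label{eq:norm}
\end{equation}
where $\|\cdot\|^2$ is the mean squared modulus on the unit circle.

\begin{lemma}
\label{lem:linear}
The set $\mathcal G$ is open in an affine space, and $\Phi$ is real analytic on it. There is an analytic bijection, with continuous inverse, from $\{G\in\mathcal G:R(G)>1\}$ to the stable rules with $A>1$. Under this map, $\Phi(G)=\ln A-C(A,\phi)/s$.
\end{lemma}

\begin{proof}
Given $G$ positive definite, define $\Gamma$ by \eqref{eq:pair}; it is also positive definite. Because $V_i-V_j=V'_i-V'_j$, a stationary pair can exist only if $G$ and $\Gamma$ agree as quadratic forms on the vectors orthogonal to $\one$. This is an affine condition on $G$.

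Regard random variables as vectors with inner product $\av{\cdot\,\cdot}$, and project onto the span of the differences $V_i-V_j$:
\[
 V=V_\parallel+r\one,\qquad V'=V'_\parallel+r'\one .
\]
The coefficients of $V_\parallel$ and $V'_\parallel$ in the basis $V_j-V_{j+1}$ are fixed analytic functions of $G$. So are $v^2=\av{r^2}$ and $v'^2=\av{r'^2}$, and $(v'/v)^2=\det G/\det\Gamma=R(G)$. Since $\Delta=V_1-V'_1$,
\[
 \av{\Delta^2}\ge\av{(V_{\parallel,1}-V'_{\parallel,1})^2}+(v'-v)^2 ,
\]
with equality exactly when $r'=\sqrt R\,r$. This choice constructs a stationary pair for every positive definite $G$ that obeys the affine condition, which proves the first claim. It has $\Delta=b^\T V$, with $b$ analytic in $G$. Because $r'=(1-b^\T\one)r$, this rule has $A=\sqrt R$.

Suppose that $A>1$. Equation \eqref{eq:pair} now reads $\Gamma=F\Gamma F^\T+e_1e_1^\T$. If $\ell$ is a left eigenvector of $F$ with eigenvalue $\zeta$, then $(1-|\zeta|^2)\,\ell\Gamma\ell^*=|\ell_1|^2$. Thus $|\zeta|\ge1$ would force $|\zeta|=1$ and $\ell_1=0$. Since $F\one=AJ\one$, we would have $\zeta\,\ell\one=A\,\ell J\one=A\,\ell\one$, and so $\ell J\one=0$. But then $\ell J=\ell F=\zeta\ell$, which is impossible because $J$ is nilpotent. The rule is therefore stable, and $\Gamma$ is its unique steady-state covariance. It follows that $c(G)=C(A,\phi)$ and that $b$ determines $G$ continuously.

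Conversely, take the steady state of a stable rule with $A>1$. A linear relation among the $V_j$ would have the form $a_0\xi=a(z)(1-z)y$, with $a(z)$ a polynomial, and would give $a_0\phi(z)=a(z)(1-Az)$. Setting $z=1/A$ shows that $a_0=0$, and then $a=0$. Hence $\Gamma$ is positive definite. So is $G$, because $\det(I-\one b^\T)=A$. Finally, $r'=Ar$, so this is the rule assigned above to $G$.
\end{proof}

\subsection{Reflection coefficients}
\label{sec:reflection}

We use the following standard facts about the Szeg\H o--Levinson recursion \cite{simon05},
\begin{equation}
 \phi_0=1,\qquad \phi_j(z)=\phi_{j-1}(z)-\alpha_jz^j\phi_{j-1}(1/z).
\label{eq:szego}
\end{equation}
Setting $\phi=\phi_{m-1}$ gives a diffeomorphism from $(-1,1)^{m-1}$ onto the stable polynomials. The process $\xi/\phi(z)$ has variance $1/\Pi$ and one-step correlation coefficient $\alpha_1$. Consequently,
\begin{equation}
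 \Lambda\equiv\left\|\frac{1-Az}{\phi}\right\|^2=\frac{1+A^2-2A\alpha_1}{\Pi}.
\label{eq:Lambda}
\end{equation}
From \eqref{eq:szego}, $\phi'(0)=-\alpha_1+\sum_{j=2}^{m-1}\alpha_{j-1}\alpha_j$. Expanding the square in \eqref{eq:norm} gives
\begin{equation}
 C=\Lambda-2A-2\phi'(0)=\Lambda-2A+2\alpha_1-2\sum_{j=2}^{m-1}\alpha_{j-1}\alpha_j .
\label{eq:C}
\end{equation}
With $\alpha_0\equiv A/\Pi-1$, this is \eqref{eq:AC}. In particular, $C\ge0$ there.

The maximum in \eqref{eq:wm} exists. Indeed, the set on which $\ln A-C/s\ge w_1$ is not empty, as we see by taking $\alpha_1=\dots=\alpha_{m-1}=0$. On this set, $\ln A\ge w_1>0$ and
\[
 (A-1)/\sqrt\Pi\le\sqrt\Lambda\le\sqrt2+\sqrt C\le\sqrt2+\sqrt{s\ln A}.
\]
So $A$ is bounded, $\Pi$ is bounded away from zero, and the set is compact. Since $\Phi\le0$ where $R\le1$, lemmas~\ref{lem:relax} and \ref{lem:linear} give $W\le\max\Phi=w_m$.

\subsection{A harmonic protocol}
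\label{sec:protocol}

Fix a maximizing rule $b$. It depends only on relative positions and lets $x$ wander. To confine the particle, we use $\Delta_k=b^\T V-\delta y_k$, with $\delta>0$ small. Then
\[
 \psi(z)\,y=(1-Az)\,\xi,\qquad \psi(z)=(1-z)\phi(z)+\delta z .
\]
Because $\phi(1)>0$, the zero at $z=1$ moves to a real $z_\delta>1$. The other zeros stay away from the closed unit disc, and so there is a Gaussian steady state. On the unit circle, $|1-z|\le|z_\delta-z|$. Dominated convergence then shows that the second moments of $V$ and $\Delta$ tend, as $\delta\to0$, to those of the rule $b$. The law of $(x_k,M_k)$ is nondegenerate, since $\psi(1/A)\ne0$, by the argument at the end of lemma~\ref{lem:linear}.

In this steady state, $x_k$ and $x_{k+1}$ are Gaussian given $M_k$. Their means are linear in $M_k$, and their standard deviations are constants $v_\delta$ and $Av_\delta$. Let the mean $\bar x(t)$ and width $v(t)$ interpolate linearly between these values over the cycle. A Brownian particle follows this Gaussian path in the potential
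\begin{equation}
 U=\tfrac12Kx^2-fx,\qquad K=\frac{1-v(t)\dot v(t)/D}{v(t)^2},\qquad f=K\bar x+\dot{\bar x}/D .
\label{eq:trap}
\end{equation}
The pair $(x_{k+1},M_k)$ then has the same law as under the auxiliary rule, so the steady state is preserved. The conditional entropy grows by $\ln A$, and $\Sigma_k=\tau\av{\dot{\bar x}^2+\dot v^2}/D=\av{\Delta^2}/s$. With $U_0$ harmonic, the work per cycle is $\ln A-\av{\Delta^2}/s$, which tends to $w_m$.

The same value is reached from a Gaussian initial position and a blank record. Under \eqref{eq:trap}, $(x_k,M_k)$ obeys a linear recursion that has a stationary covariance. The noise accumulated in $m$ cycles has positive definite covariance, because each new observation and the final position receive fresh noise. By Lyapunov's criterion, the recursion is stable. Its second moments, which determine the mean work, therefore converge.

It remains to check that $K>0$. Take $r$ and $v^2=\av{r^2}$ as in lemma~\ref{lem:linear}, and vary the maximizing rule by $db^\T V=-r\,dA$. Let $\Theta=\sum_{n\ge0}(F^\T)^nbb^\T F^n$, which is positive semidefinite. We differentiate $C=b^\T\Gamma b$ and the equation for $\Gamma$, and use $\av{r\Delta}=(1-A)v^2$ and $\av{rV'}=Av^2\one$. The result is
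\[
 \frac sA=\frac{dC}{dA}=2(A-1)v^2+2Av^2(J\one)^\T\Theta J\one\ge2(A-1)v^2 .
\]
Conditioning on $M_k$ includes conditioning on the differences of its entries, so $v_\delta^2\le v^2+o(1)$. Thus $v(t)\dot v(t)/D\le A(A-1)v_\delta^2/s\le\frac12+o(1)$, and the stiffness is positive for small $\delta$.

\subsection{Unlimited memory}
\label{sec:unlimited}

Let $u_k^2$ and $v_k^2$ be the mean conditional variances of $x_k$ given $y^{k-1}$ and given $y^k$. Up to a telescoping term whose sum is bounded above, \eqref{eq:balance} says that $Q_k$ equals $I_k-\Sigma_k$, where the information acquired is
\[
 I_k=H(y_k|y^{k-1})-H(\xi)\le\tfrac12\ln(1+u_k^2).
\]
A linear update of the estimate shows that $v_k^2\le u_k^2/(1+u_k^2)$. The Wasserstein distance is at least the difference of standard deviations, so \eqref{eq:speed} and the triangle inequality give $s\Sigma_k\ge(u_{k+1}-v_k)^2$.

Along a subsequence that realizes $W$, let the time average of $u_k^2$ tend to $u^2\equiv A^2-1$, with $A\ge1$. By concavity, the limiting averages of $I_k$ and $v_k^2$ are at most $\ln A$ and $u^2/A^2$. Using the triangle inequality again, now for the time average, we find
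\begin{equation}
 W\le\ln A-\frac{(u-u/A)^2}s=\ln A-\frac{(A-1)^2(1-A^{-2})}s .
\label{eq:infbound}
\end{equation}
With $A=e^\gamma$, the right side is $\gamma-(2\sinh2\gamma-4\sinh\gamma)/s$. Its maximum lies at $s=4(\cosh\gamma-1)(1+2\cosh\gamma)$ and equals \eqref{eq:winf}.

For the converse, take $\phi=(1-z/A)/(1-z/A^2)$ in \eqref{eq:norm}. Then $\Lambda=A^2+A^{-2}$ and $\phi'(0)=A^{-2}-A^{-1}$, so $C=(A-1)^2(1-A^{-2})$. The Taylor polynomials of $\phi$ converge uniformly on $|z|\le1$ and are eventually stable. Hence $\liminf w_m\ge w_\infty$. A demon with unlimited memory can imitate any demon with finite memory, so $w_m\le w_\infty$ as well. This completes the proof of theorem~\ref{thm:main}.

The relation between $A$ and $C$ in \eqref{eq:infbound} is known in another setting. It is Kim's formula for the feedback capacity of a channel with moving-average noise $(1-z)\xi$ \cite{kim06}, with the displacement $\Delta$ as the channel input. The reduction to second moments by Gaussian entropy bounds is also familiar from that literature \cite{cover89}.

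\section{The optimal demon}
\label{sec:optimal}

We now solve the optimality conditions for \eqref{eq:wm}. Let $\jsc=\mathrm{sn}/\mathrm{cn}$ be the Jacobi elliptic function with complementary modulus $\kappa'$ and quarter period $\mathsf K$ \cite{dlmf}.

\begin{theorem}
\label{thm:optimal}
For finite $m$ and $s>0$, the maximizer in \eqref{eq:wm} is unique. With $A$ and $\Lambda$ given by \eqref{eq:AC} and \eqref{eq:Lambda}, it is the only point of the domain that has $A>1$ and satisfies
\begin{align}
 &\alpha_{j-1}+\alpha_{j+1}=\frac{\Lambda\alpha_j}{1-\alpha_j^2},\qquad 1\le j<m, \label{eq:mcmillan}\\
 &A\alpha_0-\alpha_1(1+\alpha_0)=s/2 . \label{eq:boundary}
\end{align}
The last coefficient, $\varepsilon\equiv\alpha_{m-1}$, obeys
\begin{equation}
 \Lambda=A+\frac1A+\frac s2+\frac{2\varepsilon^2}s,\qquad
 \alpha_0\left(A-\frac1A\right)=\frac s2-\frac{2\varepsilon^2}s .
\label{eq:identities}
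\end{equation}
There are $\kappa'\in(0,1)$ and $\eta\in(0,\mathsf K/m)$ such that
\begin{equation}
 \boxed{\;\alpha_j=\kappa'\,\jsc(\eta)\,\jsc\big((m-j)\eta\big),\qquad 0\le j\le m .\;}
\label{eq:elliptic}
\end{equation}
\end{theorem}

Only two numbers, $\kappa'$ and $\eta$, thus remain to be fixed, whatever the length of the memory. The feedback gains then follow from \eqref{eq:szego} and \eqref{eq:phi}.

\begin{proof}
By lemma~\ref{lem:linear} and section~\ref{sec:reflection}, the maximizers of $\Phi$ form a compact convex subset of $\mathcal G$. If there were two, $\Phi$ would be constant on the segment between them. By analyticity, it would be constant on the whole open interval in which that line meets $\mathcal G$, contradicting compactness. Moreover, a critical point of $\ln A-C/s$ with $A>1$ gives a critical point of the concave function $\Phi$, and is therefore the maximizer.

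Now use \eqref{eq:C}, with $A,\alpha_1,\dots,\alpha_{m-1}$ as independent variables. The derivatives with respect to the $\alpha_j$ give \eqref{eq:mcmillan}, and the derivative with respect to $A$ gives \eqref{eq:boundary}.

Equation \eqref{eq:mcmillan} is McMillan's integrable map \cite{mcmillan71}; a nonautonomous version governs reflection coefficients in unitary matrix models \cite{periwal90}. Multiplying it by $(\alpha_{j-1}-\alpha_{j+1})(1-\alpha_j^2)$ shows that
\[
 \alpha_j^2+\alpha_{j+1}^2-\alpha_j^2\alpha_{j+1}^2-\Lambda\alpha_j\alpha_{j+1}
\]
is independent of $j$. At $j=m-1$, it equals $\varepsilon^2$. To evaluate it at $j=0$, put $t=\alpha_1(1+\alpha_0)$, so that $\Lambda=(1+\alpha_0)(A+1/A)-2t$. We find
\[
 \varepsilon^2=\alpha_0^2+t^2-(A+1/A)\alpha_0t=(A\alpha_0-t)(\alpha_0/A-t).
\]
The first factor is $s/2$, so the second is $2\varepsilon^2/s$. Their sum and difference give \eqref{eq:identities}.

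In particular, $\Lambda>2+2|\varepsilon|$. Running \eqref{eq:mcmillan} backwards from $\alpha_m=0$ shows that the $\alpha_j$ share the sign of $\varepsilon$ and grow in size. Since $\alpha_0\ge A-1>0$, we have $\alpha_0>\dots>\alpha_{m-1}>0$.

Because $\Lambda>2+2\varepsilon$, there is a $T>\varepsilon$ with $(1+T)(1+\varepsilon^2/T)=\Lambda^2/4$. Set $\kappa'=\varepsilon/T$, and choose $\eta\in(0,\mathsf K)$ with $\jsc^2\eta=T$. The addition theorem \cite{dlmf} reads
\[
 \jsc(u+\eta)+\jsc(u-\eta)=\frac{2\sqrt{(1+T)(1+\kappa'^2T)}\,\jsc u}{1-\kappa'^2T\jsc^2u},
\]
and the coefficient of $\jsc u$ in the numerator is $\Lambda$. The right side of \eqref{eq:elliptic} thus obeys \eqref{eq:mcmillan}, with the correct values at $j=m$ and $m-1$. No pole is crossed. Indeed, $\jsc(\mathsf K-u)=1/(\kappa'\jsc u)$, so $n\eta<\mathsf K$ and $\alpha_{m-n}<1$ imply $(n+1)\eta<\mathsf K$.
\end{proof}

We will need three consequences:
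\begin{equation}
 0<\varepsilon<s/2,\qquad s/2<\Lambda-2<s,\qquad \alpha_j\le1/j\quad(j\ge1).
\label{eq:bounds}
\end{equation}
The first two follow from \eqref{eq:identities} and $\alpha_0(A-1/A)\ge(A-1)(A-1/A)\ge2(A+1/A-2)$. For the third, $\alpha_j\le\kappa'\jsc(\eta)\jsc(\mathsf K-j\eta)=\jsc(\eta)/\jsc(j\eta)$, and $\jsc$ is convex on $[0,\mathsf K)$ and vanishes at zero.

\section{The value of memory}
\label{sec:value}

\subsection{Remembering everything}

We first compare full memory with none, as in \cite{bechhoefer15}, but with both demons optimal.

\begin{theorem}
\label{thm:total}
The gain $w_\infty-w_1$ vanishes as $s\to0$ and as $s\to\infty$. It increases strictly for $s<s^*\equiv5-3\sqrt2$ and decreases strictly for $s>s^*$. At the peak, $\gamma=\frac12\ln2$ and
\begin{equation}
 w_\infty-w_1=\ln\frac{2+4\sqrt2}7\approx0.090 .
\end{equation}
\end{theorem}

\begin{proof}
We have $w_\infty\le\gamma\to0$ as $s\to0$, and \eqref{eq:infbound} gives $0\le w_\infty-w_1<1/s$. For either demon, $s\,dw/ds$ equals the optimal dissipation $\Sigma=C/s$. For $m=1$, \eqref{eq:w1} gives $A=1/(1-2\Sigma)$ and $s=4\Sigma/(1-2\Sigma)^2$, which increases on $0<\Sigma<\frac12$. For $m=\infty$, with $B=e^\gamma$,
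\[
 \Sigma=\frac{B^2-1}{2(B^2+B+1)},\qquad s=\frac{2(B-1)^2(B^2+B+1)}{B^2}.
\]
The gain thus has positive slope exactly when this last $\Sigma$ obeys $4\Sigma/(1-2\Sigma)^2>s$. The condition reduces to $(B+1)B^2>(B-1)(B+2)^2$, or $B^2<2$. At $B=\sqrt2$, we have $s=5-3\sqrt2$ and the two dissipations are equal. The gain is then $\ln(B/A)$, with $A=(B^2+B+1)/(B+2)$.
\end{proof}

At the peak, each measurement supplies half a bit. Equivalently, $u=1$ in section~\ref{sec:unlimited}: the past predicts the position exactly as well as a new observation measures it.

\subsection{Information susceptibility}

Following the suggestion in \cite{bechhoefer15}, we define the \textit{information susceptibility} to be the work gained by storing one more observation,
\begin{equation}
 \chi_m(s)\equiv w_{m+1}(s)-w_m(s).
\end{equation}

\begin{theorem}
\label{thm:chi}
(i) For each finite $m$, $\chi_m(s)>0$ for all $s>0$, and
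\[
 \chi_m\sim s/4\quad(s\to0),\qquad \chi_m\sim\tfrac12(2/s)^{2m-1}\quad(s\to\infty).
\]
(ii) For each $\mu>0$, exactly one pair $E\in(0,\frac14)$, $\nu>0$ satisfies
\begin{equation}
 \mu=\int_0^h\frac{du}{\sqrt{u^4+\lambda u^2+E}},\qquad
 h-\nu=\int_0^h\frac{u^2\,du}{\sqrt{u^4+\lambda u^2+E}},
\label{eq:scaling}
\end{equation}
where $\lambda=\frac12+\nu^2+2E$ and $h=(\frac14-E)/\nu$. As $m\to\infty$,
\[
 m^2\chi_m(\mu^2/m^2)\to\mu^2E(\mu),\qquad\text{uniformly for }0<\mu<\infty .
\]
The limit vanishes at both ends and has exactly one critical point $\mu^*$, a maximum. Hence any maximizers $s_m$ of $\chi_m$ obey $m^2s_m\to\mu^{*2}$.
\end{theorem}

The proof is in \ref{sec:app}. Numerical integration of \eqref{eq:ode} gives $\mu^*\approx1.4$. For large $m$, one more observation is thus most valuable at $s\approx2/m^2$, where it is worth about $0.13\,kT/m^2$ per cycle.

\section{Discussion}
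\label{sec:discussion}

Theorem~\ref{thm:main} limits an information engine in terms of its hardware alone: the diffusion constant of the observed coordinate, the error and rate of the sensor, and the length of the record. Within the model, double wells, nonlinear feedback and inertia cannot improve on a harmonic trap. Neither can hidden coordinates, even if the demon tries to use them as extra memory. A demon that reduces each $y_k$ to a discrete symbol, as in the hidden Markov models of \cite{bechhoefer15}, is a special case and obeys the same bound.

With unlimited memory and rapid measurements, $\gamma\sim\sqrt{s/6}$, and the maximum power is
\begin{equation}
 \frac{kT\,w_\infty}\tau\sim\frac23\,kT\sqrt{\frac D{6\sigma^2\tau}} .
\end{equation}
The work per cycle is then $0.272\sqrt s$, compared with $\sqrt s/4$ when each cycle is optimized separately \cite{bauer12}. The authors of \cite{bauer12} found an efficiency (work divided by information) of $\frac12$ in this limit and asked for general bounds on the efficiency at maximum power. Equation \eqref{eq:winf} answers this for unlimited memory and fixed $\tau$. The efficiency is $w_\infty/\gamma$, which exceeds $\frac23$ because $3\sinh\gamma<\gamma(1+2\cosh\gamma)$, and which tends to $\frac23$ as $s\to0$.

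Theorems~\ref{thm:total} and \ref{thm:chi} confirm, for memory in this model, the principle proposed in \cite{bechhoefer15}. The solution also shows its limits. It concerns absolute gains, since the ratio $w_\infty/w_1$ diverges as $s\to0$. And it does not extend to added precision when the state is continuous. Because $w_m=\frac12\ln(s/2e)+o(1)$ at large $s$, the gain from doubling $s$ tends to $\frac12\ln2$ rather than zero.

We have proved that the peak is unique for $w_\infty-w_1$ and for the large-$m$ limit of $\chi_m$, but not for $\chi_m$ at each finite $m$. The maximum work for non-Gaussian sensors also remains open. Identity \eqref{eq:forget} holds for any independent additive noise of finite entropy and may be a useful starting point.

\appendix

\section{Calculation of the information susceptibility}
\label{sec:app}

\subsection{Fixed memory}

Take the optimum for memory $m$, hold $A$ fixed, and append a coefficient $\alpha_m=\beta\in(0,1)$. Alternatively, take the optimum for memory $m+1$, marked by primes, and set its last coefficient to zero. Using \eqref{eq:C} in each case gives
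\begin{equation}
 2\varepsilon\beta-\frac{\Lambda\beta^2}{1-\beta^2}\le s\chi_m\le2\alpha'_{m-1}\alpha'_m-\Lambda'\alpha_m'^2 .
\label{eq:sandwich}
\end{equation}
(For $m=1$, use also $\varepsilon=A-1$ and $\alpha'_0\ge A'-1$.) Taking $\beta$ small shows that $\chi_m>0$.

As $s\to\infty$, we have $\ln A\ge w_1=\frac12\ln s+O(1)$, so \eqref{eq:identities} gives $\alpha_0=O(\sqrt s)$. Since $\Lambda>s/2$, \eqref{eq:mcmillan} gives $\alpha_j=O(s^{-1/2})$ for $j\ge1$. Thus $\Pi\to1$, $\alpha_0\sim A$ and, by \eqref{eq:boundary}, $\Lambda\sim A^2\sim s/2$. The recursion then yields $\alpha_j\sim A^{1-2j}$ for $j<m$. With $\beta=\varepsilon/\Lambda$, both sides of \eqref{eq:sandwich} are asymptotic to $A^{4-4m}$, as claimed.

For small $s$, put $S=-\ln\Pi$ and rewrite \eqref{eq:AC} as $\ln A=\ln(1+\alpha_0)-S$ and
\[
 C=\sum_{j=1}^m(\alpha_{j-1}-\alpha_j)^2+2\Big(\sinh S-\sum_{j\ge1}\alpha_j^2\Big)-\alpha_0^2(1-e^{-S}).
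\]
Try $\alpha_j=(m-j)s/2$. Uniformly for $m^2s\le1$, we have $S=O(m^3s^2)$, and the middle term is $O(m^5s^4)$. Hence
\begin{equation}
 w_m\ge\frac{ms}4\big[1-O(m^2s)\big].
\label{eq:trial}
\end{equation}
At fixed $m$, \eqref{eq:bounds} and \eqref{eq:mcmillan} show that all the optimal $\alpha_j$ are $O(s)$. By the Cauchy--Schwarz inequality, $w_m\le\alpha_0-\alpha_0^2/(ms)+O(s^3)\le ms/4+O(s^3)$. So $w_m\sim ms/4$, which completes part (i).

\subsection{The scaling function}
\label{sec:appscaling}

Call the two integrals in \eqref{eq:scaling} $I_0$ and $I_2$, and let $r=\sqrt{h^4+\lambda h^2+E}$. For independent positive $h$, $\lambda$ and $E$,
\begin{align*}
 \lambda\,dI_2+2E\,dI_0&=2r\,dh-h\,dr+\tfrac12I_2\,d\lambda-\tfrac12I_0\,dE,\\
 \lambda\,dI_0+2\,dI_2&=\frac{dr}h-\tfrac12I_0\,d\lambda-\Big(\frac rh-I_2\Big)\frac{dE}{2E}.
\end{align*}
To check these, note first that the coefficients of $dh$ agree. The remaining parts of each side vanish as $h\to0$. Their $h$-derivatives equal $-(h^2d\lambda+dE)/(2r^3)$ multiplied by $\lambda h^2+2E$ in the first line and by $\lambda+2h^2$ in the second.

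Now let $\lambda$ and $h$ depend on $(E,\nu)$ as in the theorem. Then $r=h^2+\frac14+E$. Write $\mu=I_0$ and $\Psi=I_2-h+\nu$. At a point where $\Psi=0$, the two identities become
\begin{equation}
\begin{aligned}
 \lambda\,d\Psi+2E\,d\mu&=d\nu-\tfrac12\mu\,dE,\\
 \lambda\,d\mu+2\,d\Psi&=(2-\mu\nu)\,d\nu-(\mu+\nu/E)\,dE .
\end{aligned}
\label{eq:forms}
\end{equation}
At fixed $E$, they give $(\lambda^2-4E)\,\partial_\nu\Psi=\nu(\nu+2h+2E\mu)$. Since $\lambda^2>4E$, we have $\partial_\nu\Psi>0$ at every zero of $\Psi$. Also, $\Psi>0$ for large $\nu$, while $\Psi$ tends to $\int_0^\infty[u^2(u^4+\lambda u^2+E)^{-1/2}-1]\,du<0$ as $\nu\to0$. Each $E\in(0,\frac14)$ thus has exactly one zero $\nu(E)$, which depends smoothly on $E$. Along this curve, \eqref{eq:forms} shows that $d\mu/dE<0$ and
\begin{equation}
 \frac{dE}{d\mu}=-\frac{2E(\nu+2h+2E\mu)}{2+E\mu^2},\qquad
 \frac{d\nu}{d\mu}=2E+\frac\mu2\frac{dE}{d\mu}.
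\label{eq:ode}
\end{equation}
So \eqref{eq:scaling} has at most one solution for each $\mu$. The next step shows that it has one.

\subsection{Long memory}

Let $m\to\infty$ with $m\sqrt s\to\mu\in(0,\infty)$. By \eqref{eq:identities} and \eqref{eq:bounds}, $\ln A=O(\sqrt s)$. Conversely, apply \eqref{eq:trial} to a memory $n=\lfloor c/\sqrt s\rfloor\le m$, with $c>0$ small. This gives $\ln A\ge w_m\ge w_n\ge ns/8$. Equation \eqref{eq:identities} then shows that $\alpha_0=O(\sqrt s)$. Along a subsequence,
\[
 \frac{\ln A}{\sqrt s}\to\nu>0,\qquad\frac{\alpha_0}{\sqrt s}\to h,\qquad
 \frac{\varepsilon^2}{s^2}\to E,\qquad\frac{\Lambda-2}s\to\lambda ,
\]
and \eqref{eq:identities} becomes $\lambda=\frac12+\nu^2+2E$ and $h\nu=\frac14-E$.

Put $\beta_n=\alpha_{m-n}$, so that \eqref{eq:mcmillan} reads
\begin{equation}
 \beta_{n+1}-2\beta_n+\beta_{n-1}=\beta_n\,\frac{\Lambda-2+2\beta_n^2}{1-\beta_n^2}.
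\label{eq:second}
\end{equation}
As a function of $t=n\sqrt s$, the sequence $\beta_n/\sqrt s$ is bounded, has initial slope $\varepsilon/s$, and has bounded second difference quotients. By the Arzel\`a--Ascoli theorem, it converges uniformly, with its slope, to the solution of
\[
 \ddot u=\lambda u+2u^3,\qquad u(0)=0,\qquad\dot u(0)=\sqrt E ,
\]
and $u(\mu)=h$. The relation $A=(1+\alpha_0)\Pi$ becomes $\nu=h-\int_0^\mu u^2dt$. Thus $h>0$, which forces $0<E<\frac14$. Since $\dot u^2=u^4+\lambda u^2+E$, we obtain \eqref{eq:scaling}. By uniqueness, $\varepsilon^2/s^2\to E(\mu)$ along the whole sequence.

To relate $\varepsilon$ to $\chi_m$, fix an integer $L\ge2$. By \eqref{eq:second}, the optimal coefficients end in a ramp, $\beta_n=n\varepsilon+O(s^2)$ for $n\le L$. Hold $A$ and $\alpha_1,\dots,\alpha_{m-L}$ fixed, and replace the later coefficients by any bounded number of coefficients of size $O(s)$. Because $\Lambda=2+O(s)$, equation \eqref{eq:C} gives
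\[
 C=\text{const}+\sum_{j>m-L}(\alpha_{j-1}-\alpha_j)^2+O(s^3),
\]
where the sum includes the final step to zero. Stretching the ramp from $L$ to $L+1$ equal steps shows that $s\chi_m\ge\varepsilon^2L/(L+1)-O(s^3)$. Compressing the ramp of the optimum for memory $m+1$ from $L$ to $L-1$ steps shows that $s\chi_m\le\varepsilon'^2L/(L-1)+O(s^3)$. Letting $m\to\infty$ and then $L\to\infty$, we find $\chi_m/s\to E(\mu)$, or $m^2\chi_m\to\mu^2E(\mu)$.

For uniformity, we must control the two tails. From here on, $\beta_n$ and $\Lambda$ refer to memory $m+1$, so that \eqref{eq:sandwich} gives $s\chi_m\le2\beta_1\beta_2$. If $m\sqrt s\to0$, then $\beta_1$ and $\beta_2$ are $O(s)$, and $m^2\chi_m\to0$. For the other tail, write $\Lambda=2\cosh\theta$. Since $\beta_{n+1}+\beta_{n-1}\ge\Lambda\beta_n$ and $\beta_0=0$, the ratio $\beta_n/\sinh n\theta$ is nondecreasing. At $n=\lceil m/2\rceil$, \eqref{eq:bounds} gives $\beta_n\le2/m$. It also gives $s>4\sinh^2(\theta/2)$. Hence, for $m\ge4$,
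\[
 m^2\chi_m\le\frac{8\sinh\theta\sinh2\theta}{s\sinh^2(m\theta/2)}\le\frac{16\,e^{m\theta/2}}{\sinh^2(m\theta/2)}.
\]
Because $4\sinh^2(\theta/2)>s/2$, the right side tends to zero when both $m$ and $m\sqrt s$ tend to infinity. Passing to the limit in this bound also shows that $\mu^2E(\mu)\to0$ as $\mu\to\infty$. The limit function is continuous and vanishes at both ends, so the three regimes together give uniform convergence.

\subsection{A single peak}

Let primes now denote derivatives with respect to $\mu$, and put $N=\mu^2E$. From \eqref{eq:ode},
\[
 \frac{\mu N'}N=\frac{2\,\Xi}{2+N},\qquad\Xi\equiv2-N-\mu\nu-2\mu h .
\]
The function $\nu-\mu E$ has derivative $E-\mu E'/2>0$ and a nonnegative limit at $\mu=0$, so it is positive. At a zero of $\Xi$, we have $N'=0$, $\mu E'=-2E$ and $\nu'=E$. Therefore $(\mu\nu)'>0$ and
\[
 (\mu h)'=h\Big(1-\frac{\mu E}\nu\Big)+\frac{2E}\nu>0 .
\]
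Thus $\Xi'<0$ at every zero of $\Xi$, and there is at most one zero. Since $N$ is positive and vanishes at both ends, there is exactly one, at the maximum of $N$. This proves theorem~\ref{thm:chi}.

\end{document}
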